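\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{How Many Diffusion Sources Can One Node Locate?\\ A Square-Root Law for Random Sources in Randomly Weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a connected undirected network with random link weights, exact readings at a single node determine the initial state of a diffusion. We ask how accurate the readings must be, when the weights and the release time are known. Let each of the $N$ nodes be independently a source of unit strength, with $s\le N/2$ sources on average, and let $D$ be the largest distance from the observed node. We prove that, on every such network, $2\lceil\sqrt s\rceil+3D$ readings with $O((\sqrt s+D)\log^5N)$ correct digits each locate all sources exactly, with high probability. Both numbers can thus be far below the number of sources. If instead the strengths are unknown and uniformly distributed, $2s+D$ readings with $O((s+D)\log N)$ digits locate all but a fixed small fraction of $s$ sources, wherever they lie. Lower bounds, valid for every undirected network, additive Gaussian errors and records of polynomial length, show that the orders $\sqrt s$ and $s$ of the precision are optimal up to logarithmic factors. This determines the required precision for networks of polylogarithmic diameter. The results concern the information in the data: our reconstruction is by exhaustive search.
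\end{abstract}

\section{Introduction}
A substance that diffuses through a network is usually measured at a few places, far from where it was released. Recovering the release points from such data is the source localization problem~\cite{pinto,zhan}. For linear diffusion, Hu, Han, Lai and Wang~\cite{hu} reduced the choice of measured nodes, called messengers, to a rank condition. They concluded that one messenger can locate any number of sources in a connected undirected network with random weights, provided the noise is weak. Their simulations also indicate that a short record suffices when the sources are few. A rank condition cannot say how weak the noise must be, so it leaves open how many sources an instrument of given accuracy can locate.

Work on sparse recovery does not settle this. It uses a snapshot of the whole network~\cite{pena,bodmann} or random combinations of the node states~\cite{sanandaji}. For arbitrary measurement matrices and random supports, the recent guarantee of~\cite{cms} concerns prediction error. Control theory shows that the cost of controlling or observing a large network through few nodes is exponentially large~\cite{pasqualetti,yan}, and a similar scaling has been reported for subsets of target nodes~\cite{klickstein}. These results concern real vectors on a known set of nodes and give no guarantee for localization. Discrete signals are known to need fewer measurements than continuous ones~\cite{wu}, and one generic measurement is enough if it has sufficiently many digits~\cite{gamarnik}. The closest analogue of our main result is a theorem of Borwein, Erd\'elyi and K\'os~\cite{bek}: the smallest supremum norm on $[0,1]$ of a nonzero polynomial of degree $n$ with coefficients $0,\pm1$ is $\exp(-\Theta(\sqrt n))$. That theorem is about powers of one variable, whereas the response functions of a general network have no such form.

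Here we determine the required precision, up to logarithmic factors, for every randomly weighted connected undirected network of small diameter. A messenger that reads $b$ digits can locate about $b^2$ randomly placed unit sources, but only about $b$ sources of unknown continuous strength. The first statement is the main result. Its difficulty is that all readings are polynomials in the same weights, so they cannot be treated as independent measurements. We show that two configurations can be confused only if the derivative of their difference signal with respect to the weights has approximately low rank. These derivatives act as additional, \emph{virtual} messengers spread over the network, and there are enough of them to rule out the confusion.

\section{Results}
\subsection{The localization problem at finite precision}
Let $(V,E)$ be a simple connected undirected graph with $N$ nodes. For a link $e=\{i,j\}$ put $a_e=\mathbf e_i-\mathbf e_j$, and let $H=\sum_e w_ea_ea_e^T$, so that $-H$ is the matrix $L$ of~\cite{hu}. The dynamics and the record at a messenger $v$ are
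\begin{equation}\label{model}
x(t+1)=(I-\beta H)x(t),\qquad y(t)=x_v(t),\qquad t=0,\dots,M-1 .
\end{equation}
The sources form the support $S$ of $x=x(0)$, and the nonzero entries of $x$ are their strengths. As in~\cite{hu}, \emph{random weights} are independent and uniform on $(0,2)$, and $\beta\max_iH_{ii}\le1$. We also assume $\beta\ge N^{-2}$. The choice $\beta=1/(2N)$ is always allowed. The network, the weights, $\beta$ and the release time are known. The messenger is any fixed node, and $D$ is the largest number of links on a shortest path from it.

In Theorems~\ref{main} and~\ref{linear}, each reading has an arbitrary error of size at most $\varepsilon$. We call $b=\ln(1/\varepsilon)$ the \emph{precision}. It is proportional to the number of correct digits. An initial state \emph{fits} the data if its noiseless record is within $\varepsilon$ of every reading. Throughout, $\ell=\ln N$, and $C,c$ are positive absolute constants that may change from line to line. Unmarked norms are Euclidean or operator norms.

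\subsection{Sources of unit strength}
\begin{theorem}[Square-root law]\label{main}
Take any connected undirected network with random weights and any messenger. Let $1\le s\le N/2$, and let each node be a source of strength $1$ with probability $p=s/N$, independently of the other nodes and of the weights. Suppose that
\[
M=2\lceil\sqrt s\rceil+3D,\qquad b\ge CM\ln^5N .
\]
Then, with probability at least $1-C/N$, and for all errors of size at most $\varepsilon$, the true initial state is the unique sparsest vector in $\{0,1\}^N$ that fits the data.
\end{theorem}

No assumption is made on degrees, expansion or spectrum. For $s=N/2$, the theorem says that almost every binary state of the entire network is determined by $O(\sqrt N+D)$ readings at one node. The observability rank condition requires $N$ readings.

\subsection{Sources of unknown strength}
In the simulations of~\cite{hu} the strengths are uniform on $(0.1,1)$. For this model the positions can be arbitrary.

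\begin{theorem}[Linear law]\label{linear}
Take any connected undirected network with random weights and any messenger. Let $1\le s\le N$ be an integer, let $0<\delta\le1$, and suppose that
\[
M=2s+D,\qquad b\ge C\delta^{-1}M\ln N .
\]
With probability at least $1-C/N$ the weights have the following property. For every set $S$ of at most $s$ sources with independent strengths uniform on $(0.1,1)$, with probability at least $1-C/N$ over the strengths, every real vector that has at most $s$ nonzero entries and fits the data vanishes at fewer than $\delta s$ of the sources.
\end{theorem}

\subsection{Limits on the number of locatable sources}
The next bounds apply to every reconstruction method and to any number of messengers.

\begin{theorem}\label{converse}
Take any undirected network with $N\ge2$, fixed nonnegative weights, and $\beta>0$ with $\beta\max_iH_{ii}\le1$. Let $N_{\rm m}$ fixed messengers be read at times $0,\dots,M-1$, where $M\ge2$, with independent additive centred Gaussian errors of standard deviation $\ee^{-b}\le1$. Let each node be a source independently with probability $p=s/N$, and put $b'=b+\ln(NM)$. Every estimate $\hat S$ of the source set satisfies
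\begin{equation}\label{adv}
\frac{\E|S\cap\hat S|}{s}-\frac{\E|\hat S|}{N}\le\sqrt{\frac{\mathcal I}{2s}},
\end{equation}
where $\mathcal I=CN_{\rm m}b'^2\ln M$ for unit strengths, and $\mathcal I=CN_{\rm m}b'\ln M\ln N$ for independent strengths uniform on $(0.1,1)$.
\end{theorem}

The left side of~\eqref{adv} is $0$ for a blind guess and $1-p$ for perfect localization. Hence no method does appreciably better than guessing when $s\gg\mathcal I$. In particular, at a given precision the number of messengers must grow with $s$, even where the rank condition gives $N_{\rm m}=1$.

\subsection{Consequences for model networks}
The giant component of an Erd\H{o}s--R\'enyi network with fixed mean degree above one has diameter $O(\log N)$ with high probability, and so does the preferential attachment network~\cite{riordan,bollobas}. For $D=O(\log N)$, one messenger, large $s\le N/2$ and records of polynomial length, the theorems give the following.
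\begin{center}
\begin{tabular}{lccc}
\hline
Strengths (goal) & Readings used & Sufficient precision & Necessary precision\\
\hline
unit (all sources) & $O(\sqrt s+\ell)$ & $C(\sqrt s+\ell)\ell^5$ & $c\sqrt{s/\ell}-C\ell$\\
unknown (99\% of sources) & $O(s+\ell)$ & $C(s+\ell)\ell$ & $cs/\ell^2-C\ell$\\
\hline
\end{tabular}
\end{center}
The sufficient precisions also apply to Gaussian errors, since errors of standard deviation $\varepsilon/N$ stay below $\varepsilon$ throughout these records with high probability.\section{Source localization based on virtual messengers}
We now derive Theorem~\ref{main} from three lemmas, which are proved in Methods. In proving Theorems~\ref{main} and~\ref{linear} we may assume that $N$ exceeds an absolute constant. For $h\in\R^N$ define
\[
m_t(h)=(H^th)_v,\qquad m(h)=(m_0(h),\dots,m_{M-1}(h))^T .
\]
Write $A=I-\beta H$ and expand $H^t=\beta^{-t}(I-A)^t$. If two initial states fit the same data, their difference $h$ therefore satisfies
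\begin{equation}\label{moments}
\|m(h)\|_\infty\le2(2N^2)^M\varepsilon .
\end{equation}
Let $\nabla m(h)$ be the $M\times|E|$ matrix of derivatives of $m(h)$ with respect to the weights. The first lemma excludes all confusions at which this matrix has many large singular values. Treating large and small derivatives separately is a device from metric Diophantine approximation~\cite{bkm}.

\begin{lemma}\label{first}
Let $D<M\le5N$ and $\gamma\ge CM\ell$. With probability at least $1-C/N$, the following holds for all integers $k\ge1$. If a nonzero $h\in\{0,\pm1\}^N$ has at most $2k$ nonzero entries and $\|m(h)\|_\infty\le\ee^{-\gamma}$, then $k>\gamma/(20\ell)$, and
\[
\|(I-\Theta\Theta^T)\nabla m(h)\|\le\ee^{-\gamma/2}\quad\text{for some }\Theta\in\R^{M\times r},\qquad r=\lceil20k\ell/\gamma\rceil .
\]
\end{lemma}

For the rest of this section $T=\lceil\sqrt s\rceil$ and $M=2T+3D\le5N$. For a set $F$ of links put $\partial_F=\sum_{e\in F}w_e\,\partial/\partial w_e$. A \emph{probe} is either a set $F$ of links, which supplies the $M$ linear forms $h\mapsto\partial_Fm_t(h)$, or a node $j$, which supplies the single form $h\mapsto h_j$. The \emph{matrix of a family of probes} has as its rows these forms and $m_0,\dots,m_{M-1}$. Its entries are integer polynomials in the weights, of degree less than $M$. Probes are not measured and appear only in the proof.

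\begin{lemma}\label{probes}
For every $U\subseteq V$ there is a family of at most $5|U|/T+4$ probes, not depending on the weights, whose matrix $\J_U$ has a $|U|\times|U|$ minor in the columns $U$ that is a nonzero polynomial.
\end{lemma}

A nonzero minor controls the product of the singular values. The third lemma controls the smallest one, after a small fraction of the nodes has been set aside.

\begin{lemma}\label{stable}
Let $R=\lceil2048\ell\rceil$. With probability at least $1-C/N$ there are a partition $V=Z_1\cup\dots\cup Z_R$ and a family of $q\le C\ell^2N/T$ probes, with matrix $\J$, such that
\[
\|z\|\le\ee^{\gamma_0}\|\J z\|,\qquad\gamma_0=CM\ell^5,
\]
for every $z\in\R^N$ that vanishes on at least one part $Z_\alpha$.
\end{lemma}

We also use two standard facts.
\begin{itemize}
\item[(F1)] The signs ($+$, $-$ or $0$) of $n$ real polynomials of degree at most $d$ in $\kappa\le n$ variables form at most $(Cdn)^\kappa$ patterns~\cite{pollack}.
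\item[(F2)] If $X$ has independent coordinates in $[0,1]$ and $\varphi$ is convex and $1$-Lipschitz, then $\Pb(\varphi(X)\ge\E\varphi(X)+t)\le\ee^{-t^2/2}$ for $t>0$~\cite[Theorem 6.10]{blm}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\gamma=C_1M\ell^5$, where $C_1$ is large compared with the constants in the lemmas. Take the constant in the theorem so large that the right side of~\eqref{moments} is at most $\ee^{-\gamma}$. Fix weights satisfying Lemmas~\ref{first} and~\ref{stable}, and fix the partition and the probes. From now on only $x$ is random. Put $\xi=x-p\one$.

\emph{Step 1: a family of quadratic forms.} Fix an integer $k$ with $\gamma/(20\ell)<k\le N$, and let $r=\lceil20k\ell/\gamma\rceil\le40k\ell/\gamma$. Consider triples $(\alpha,f,\Theta)$, where $1\le\alpha\le R$, the vector $f\in\{0,\pm1\}^N$ is supported on at most $2k/R$ nodes of $Z_\alpha$, and $\Theta\in\R^{M\times r}$ is arbitrary. Let $\mathcal E$ be the span of $f$ and the vectors vanishing on $Z_\alpha$. Define a positive semidefinite operator $Q$ on $\mathcal E$ by
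\[
z^TQz=N^2\ee^{2\gamma_0}\Big(\|m(z)\|^2+\sum_F\|(I-\Theta\Theta^T)\partial_Fm(z)\|^2\Big),
\]
where $F$ runs over the link probes. Let $\Sigma$ equal $(I+Q)^{-1}$ on $\mathcal E$ and $0$ on $\mathcal E^\perp$. Then $0\preceq\Sigma\preceq I$.

Require $z\in\mathcal E$ to vanish on $Z_\alpha$ and at the node probes, and to satisfy $\Theta^T\partial_Fm(z)=0$ for all link probes. This defines a subspace of codimension at most $rq+1$ in $\mathcal E$. On it, Lemma~\ref{stable} gives $z^TQz=N^2\ee^{2\gamma_0}\|\J z\|^2\ge N^2\|z\|^2$. By the min--max principle, $\Sigma$ has at most $rq+1$ eigenvalues above $N^{-2}$. Since $s\le T^2$,
\begin{equation}\label{mean}
\E\,\xi^T\Sigma\xi\le p\tr\Sigma\le p(rq+2)\le Ck\ell^3T/\gamma+1\le k/64 .
\end{equation}
Applying (F2) to $\|\Sigma^{1/2}\xi\|$, we find for each fixed triple that
\begin{equation}\label{tail}
\Pb(\xi^T\Sigma\xi\ge k/16)\le\ee^{-k/128}.
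\end{equation}

\emph{Step 2: all triples at once.} For fixed $(\alpha,f)$, we can write $\Sigma_{ij}=P_{ij}(\Theta)/P(\Theta)\in[-1,1]$, where $P=\det(I+Q)>0$ and all these polynomials have degree at most $4N$. Apply (F1) to the polynomials $P_{ij}-nN^{-3}P$, for all $i,j$ and all integers $|n|\le N^3$. They have at most $N^{CrM}$ sign patterns. Two matrices $\Sigma$ with the same pattern differ by at most $N^{-3}$ in each entry, so their values of $\xi^T\Sigma\xi$ differ by at most $1$. Choose one $\Theta$ for each pattern. The total number of chosen triples is at most
\[
R\,(2N+1)^{2k/R}N^{CrM}\le R\exp\big(k/512+CkM\ell^2/\gamma\big)\le R\,\ee^{k/256}.
\]
Apply~\eqref{tail} to these triples and sum over $k>\gamma/(20\ell)$. With probability at least $1-C/N$,
\begin{equation}\label{all}
\xi^T\Sigma\xi<k/16+1\le k/12\qquad\text{for all such $k$ and all triples.}
\end{equation}

\emph{Step 3: a confusion violates~\eqref{all}.} Suppose that a binary vector $x'\ne x$, with no more ones than $x$, fits the data. Then $h=x-x'$ has some number $k\ge1$ of entries $+1$ and at most $k$ entries $-1$. Lemma~\ref{first} shows that $k>\gamma/(20\ell)$ and supplies a matrix $\Theta$. Some part $Z_\alpha$ contains at most $2k/R$ nonzero entries of $h$. Let $f$ be the restriction of $h$ to that part, so that $h\in\mathcal E$.

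Each $\partial_Fm(h)$ is $\nabla m(h)$ times a vector of norm at most $2N$. Hence
\[
h^TQh\le N^2\ee^{2\gamma_0}\big(M\ee^{-2\gamma}+4qN^2\ee^{-\gamma}\big)\le1 .
\]
Also $x^Th=k$ and $\one^Th\le k$, so $\xi^Th\ge(1-p)k\ge k/2$. The Cauchy--Schwarz inequality gives
\[
\xi^T\Sigma\xi\ge\frac{(\xi^Th)^2}{h^T(I+Q)h}\ge\frac{k^2/4}{2k+1}\ge\frac k{12},
\]
contrary to~\eqref{all}.
\end{proof}

\section{Discussion}
The two laws have a common explanation. Up to logarithmic factors, a diffusion record of precision $b$ contains $b$ independent numbers with $b$ digits each. An unknown continuous strength uses up one of these numbers, which limits the count of sources to about $b$. The position of a unit source costs only $O(\log N)$ digits, so about $b^2$ positions could fit. Theorem~\ref{main} shows that they do fit, on every connected undirected topology of small diameter, with no design of the weights or of the messenger's position.

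The results have several restrictions. The weights and the release time are known exactly, and the estimators are not efficient. The logarithmic factors are not optimized, so the bounds do not describe simulations with a handful of sources on a small network. Theorem~\ref{main} needs random positions. For the worst positions, the first assertion of Lemma~\ref{first} shows that $D+1$ readings of precision $C(s+D)\ln N$ distinguish all sets of at most $s$ unit sources, with high probability over the weights. We do not know whether $\sqrt s$ can replace $s$ there.

\section{Methods}
\subsection{Two preliminary lemmas}
\begin{lemma}\label{tree}
In a tree rooted at $\rho$, let $S$ consist of $k$ non-root nodes of depth at most $d$, where $d\ge1$. Then $\det[(H^t)_{\rho j}]_{d\le t<d+k,\;j\in S}$ is a nonzero polynomial in the weights.

Consequently, on a tree of depth at most $d$ with algebraically independent weights, if $h$ has at most $k$ nonzero entries and $(H^th)_\rho=0$ for $0\le t<d+k$, then $h=0$.
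\end{lemma}

\begin{proof}
We allow each $a_e$ to be any vector whose support is exactly the two ends of $e$, and use induction on $k$. The case $k=0$ is trivial. By setting weights to zero, we may assume that all non-root leaves lie in $S$. Choose such a leaf $j$, with parent $j'$ at depth $d'<d$. Write $H=H_0+waa^T$, where the last term belongs to the link $jj'$.

Let $\bar H$ be the compression of $H_0$ to $a^\perp$. This hyperplane has an orthonormal basis consisting of the $\mathbf e_i$ with $i\ne j,j'$ and one vector with support $\{j,j'\}$, which we label $j'$. In this basis $\bar H$ is a matrix of the allowed kind for the tree without $j$. By induction, fix nonzero values of the other weights for which the determinant for $\bar H$ and $S\setminus\{j\}$ is nonzero.

Let $w\to\infty$. The largest eigenvalue of $H$ is $\lambda\sim w\|a\|^2$, with unit eigenvector $\phi=a/\|a\|+O(1/w)$. Therefore $H'=(I-\phi\phi^T)H(I-\phi\phi^T)$ tends to $\bar H$, extended by zero. For $t\ge1$ we have $H^t=\lambda^t\phi\phi^T+H'^t$. The eigenvalue equation gives
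\[
\phi_\rho=\frac{w\,a^T\phi}{\lambda}\sum_{n\ge0}\lambda^{-n}(H_0^na)_\rho .
\]
The first nonzero term has $n=d'$, because $j$ is isolated in $H_0$ and the path from $\rho$ to $j'$ is unique. Thus $|\phi_\rho|$ has exact order $\lambda^{-d'}$. Column $j$ of our matrix, divided by $\lambda^{d+k-1}\phi_\rho\phi_j$, consequently tends to $(0,\dots,0,1)^T$.

From each other column $i$, subtract $\phi_i/\phi_j$ times the original column $j$. This removes the terms containing $\lambda^t$. The resulting columns tend to the corresponding columns for $\bar H$, up to nonzero constant factors. The rescaled determinant therefore has a nonzero limit.

For the last assertion, the equation with $t=0$ gives $h_\rho=0$. Apply the determinant statement to the support of $h$.
\end{proof}

\begin{lemma}\label{poly}
Let $f$ be a nonzero integer polynomial of total degree at most $n$.
\begin{itemize}
\item[(a)] If $w$ is uniform on an axis-parallel cube of side $\eta\le2$, then $\E\ln|f(w)|\ge-n\ln(2\ee/\eta)$.
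\item[(b)] If $w$ is uniform on $(0,2)^E$ and $f$ has degree at most $d\ge1$ in each variable, then $\Pb(|f(w)|\le\tau)\le2^{n/d}\tau^{1/(2d)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Factor $f$ in one variable $t$ as $f_1\prod_{i=1}^{n_1}(t-z_i)$. The leading coefficient $f_1$ is a nonzero integer polynomial in the other variables, of degree at most $n-n_1$. For every complex $z$ we have $\E\ln|t-z|\ge-\ln(2\ee/\eta)$ in case (a), and $\E|t-z|^{-1/2}\le2$ in case (b). Induction on the number of variables gives (a). Together with H\"older's inequality it gives $\E|f|^{-1/(2d)}\le2^{n/d}$, and Markov's inequality gives (b).
\end{proof}

\subsection{Confusions have low rank: proof of Lemma~\ref{first}}
There are at most $(2N+1)^{2k}\le N^{4k}$ vectors $h$ for each $k$. Fix one, and let $d\le D$ be the distance from $v$ to its support. Then $m_d(h)$ is a signed sum, over the paths of length $d$ from $v$ to the support, of the products of their weights. These monomials are distinct and square-free. Lemma~\ref{poly}(b) gives $\Pb(|m_d(h)|\le\ee^{-\gamma})\le2^D\ee^{-\gamma/2}$. A union bound excludes all $k\le\gamma/(20\ell)$, except with probability $2^D\ee^{\gamma/5-\gamma/2}\le1/N$.

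For larger $k$, suppose that $\|m(h)\|_\infty\le\ee^{-\gamma}$ and that $\nabla m(h)$ has $r$ singular values above $\ee^{-\gamma/2}$. By the Cauchy--Binet formula, one of its at most $(M|E|)^r$ minors of order $r$ has modulus at least $\tau=(M|E|\ee^\gamma)^{-r/2}$.

Fix the rows and columns of this minor, and fix the other weights. We obtain a polynomial map $\R^r\to\R^r$ of degree less than $M$. By B\'ezout's theorem, each value has at most $M^r$ preimages with nonzero Jacobian. By the area formula, the set on which the Jacobian has modulus at least $\tau$ and the value lies in $[-\ee^{-\gamma},\ee^{-\gamma}]^r$ has volume at most $M^r(2\ee^{-\gamma})^r/\tau$. Summing over the minors, the supposed event has probability at most
\[
(N^C\ee^{-\gamma/2})^r\le\ee^{-\gamma r/3}\le N^{-6k}.
\]
Sum over $h$ and $k$. Outside an event of probability $C/N$, every $h$ in the lemma has fewer than $r$ singular values of $\nabla m(h)$ above $\ee^{-\gamma/2}$. Take the corresponding left singular vectors as columns of $\Theta$, and fill the remaining columns with zeros. \qed

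\subsection{Construction of the probes: proof of Lemma~\ref{probes}}
Take a shortest-path spanning tree rooted at $v$. Give its links algebraically independent weights and give all other links weight zero. It suffices to prove that the columns $U$ are independent at this point.

Let $V_\rho$ consist of $\rho$ and its descendants. A \emph{branch} of $\rho$ is the set $V_j$ for a child $j$. Process the nodes from the deepest to the root. A node of $U$ is \emph{free} as long as it lies in no $V_\rho$ with $\rho$ marked. Mark $\rho$ if $V_\rho$ contains more than $T$ free nodes when $\rho$ is processed, and mark $v$ in any case. At most $|U|/T+1$ nodes are marked.

Just before $\rho$ is marked, each of its branches has at most $T$ free nodes. Combine these branches into \emph{bundles} with at most $2T$ free nodes each, all but at most one having at least $T$. For each bundle $B$, take as a probe the set of links of the tree $B\cup\{\rho\}$.

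A marked node $\rho\ne v$ has at least one branch $B_0$. Choose a leaf $j$ of the spanning tree in $B_0$, and add three probes: the node $j$, the link at $j$, and the link from $\rho$ to $B_0$. Altogether there are at most $5|U|/T+4$ probes.

Suppose that $h$ is supported on $U$ and $\J_Uh=0$. Introduce the formal power series
\[
g=(I-\zeta H)^{-1}\mathbf e_v,\qquad u=(I-\zeta H)^{-1}h .
\]
Then $u_v=\sum_tm_t(h)\zeta^t=O(\zeta^M)$, and for each link probe $F$,
\begin{equation}\label{derivative}
\partial_Fu_v=\zeta\sum_{e\in F}w_e(a_e^Tg)(a_e^Tu)=O(\zeta^M).
\end{equation}
The series $g_\rho$ vanishes to order exactly the depth of $\rho$. So does $a_e^Tg$ if $e$ joins $\rho$ to a child, and in that case the depth is at most $D-1$. Write $\equiv$ for equality modulo $\zeta^{M-D}$. By~\eqref{derivative}, $a_e^Tu\equiv0$ for each probe consisting of one link $e$.

We prove that $h=0$ on $V_\rho$ for each marked $\rho$, in the order of marking. By induction, only the nodes that were free when $\rho$ was processed can carry nonzero entries in $V_\rho$.

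First we show that $u_\rho\equiv0$. This is known for $\rho=v$. Otherwise, the two probes at the leaf $j$ give $u_j=h_j+\zeta(Hu)_j\equiv0$. The probe on the link from $\rho$ to $B_0$ gives
\[
u_{B_0}\equiv(I-\zeta H_0)^{-1}h_{B_0},
\]
where $H_0$ is the Laplacian of the tree $B_0$. Thus $(H_0^th_{B_0})_j=0$ for $t<M-D=2T+2D$. Apply Lemma~\ref{tree} to $B_0$ rooted at $j$, which has depth at most $2D$. We get $h_{B_0}=0$, then $u_{B_0}\equiv0$, and then $u_\rho\equiv0$ across the probed link. In both cases $h_\rho=0$, since it is the constant term of $u_\rho$.

Now let $B$ be a bundle at $\rho$, with link set $F$, and let $K$ be the principal submatrix of $H$ on $B$. The only neighbour of $B$ outside $B$ is $\rho$. The equations for $g$ and $u$ on $B$ are therefore
\[
(I-\zeta K)(g_B-g_\rho\one)=-g_\rho\one,\qquad (I-\zeta K)(u_B-u_\rho\one)=h_B-u_\rho\one .
\]
The sum over $F$ in~\eqref{derivative} equals $(g_B-g_\rho\one)^TK(u_B-u_\rho\one)$, so
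\[
\partial_Fu_v=-\zeta g_\rho\,\one^TK(I-\zeta K)^{-2}(h_B-u_\rho\one).
\]
It follows that $\sum_{t\ge1}t\zeta^{t-1}\one^TK^th_B\equiv0$. That is, $\one^TK^th_B=0$ for $1\le t\le M-D$.

The Laplacian $H_F$ of the tree $\{\rho\}\cup B$ maps $(0,z)$ to $(-\one^TKz,Kz)$. Hence $H_F^t(0,h_B)$ vanishes at $\rho$ for $0\le t\le M-D$. Since $h_B$ has at most $2T$ nonzero entries, Lemma~\ref{tree} gives $h_B=0$. This completes the induction, and the case $\rho=v$ gives $h=0$. \qed

\subsection{From rank to stability: proof of Lemma~\ref{stable}}
We repeatedly remove the nodes whose values are already controlled. Inequality~\eqref{sampling} is the leverage-score argument of Cohen et al.~\cite{cohen}, and the repetition follows the idea of random sampling in matroids~\cite{karger}.

\emph{One round.} Put $\nu=\lceil3\log_2N\rceil$ and define $\pi$ by $(1-\pi)^\nu=1-1/R$. Then $\pi\ge1/(R\nu)\ge c/\ell^2$. A \emph{$\pi$-sample} is a set containing each node independently with probability $\pi$.

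For $U,Y\subseteq V$, let $G_U$ be the $U\times U$ block of $\Lambda^2\J_U^T\J_U$, with $\Lambda$ chosen below. It is almost surely positive definite. Let $\Pi_Y$ be the coordinate projection onto $Y\cap U$ in $\R^U$, and define
\[
U'(U,Y,w)=\{j\in U:\ ((G_U+\Pi_Y)^{-1})_{jj}>1\}.
\]
Let $Y$ be a $\pi$-sample. The number $\theta_j=((G_U+\Pi_{Y\setminus\{j\}})^{-1})_{jj}$ is independent of the event $j\in Y$, and it exceeds $1$ if $j\in U'$. If $j\in Y$, then $((G_U+\Pi_Y)^{-1})_{jj}=\theta_j/(1+\theta_j)$. Consequently
\begin{equation}\label{sampling}
\frac\pi2\,\E_Y|U'|\le\E_Y\tr\big[\Pi_Y(G_U+\Pi_Y)^{-1}\big]\le\tr(I+G_U)^{-1}.
\end{equation}
For the last inequality, write the middle trace as $|U|-\tr[G_U(G_U+\Pi_Y)^{-1}]$ and use $\Pi_Y\preceq I$.

Since $\|H\|\le4N$, all matrices $\J_U$ have norm at most $\Gamma=N^{CM}$. Let $\sigma_1,\dots,\sigma_{|U|}$ be the singular values of the columns $U$ of $\J_U$. Their product is at least the modulus of the minor in Lemma~\ref{probes}, which has degree at most $M|U|$. If $w$ is uniform on a subcube of $(0,2)^E$ with side at least $2N^{-10\nu}$, Lemma~\ref{poly}(a) gives
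\[
\E\sum_i\ln(\Gamma/\sigma_i)\le CM\ell^2|U| .
\]
Considering separately $\sigma\ge\Lambda^{-1/2}$ and $\sigma<\Lambda^{-1/2}$, we also have
\[
\frac1{1+\Lambda^2\sigma^2}\le\frac1\Lambda+\frac{2\ln(\Gamma/\sigma)}{\ln\Lambda}\qquad(0<\sigma\le\Gamma).
\]
Take $\ln\Lambda=CM\ell^4$ with $C$ large. Then $\E\tr(I+G_U)^{-1}\le\pi|U|/4$. By~\eqref{sampling}, on every such cube,
\begin{equation}\label{half}
\E_{w,Y}|U'(U,Y,w)|\le|U|/2 .
\end{equation}

\emph{Iteration.} The next set $U$ depends on the weights, so we reveal their digits gradually. Let $\mathcal B_0=(0,2)^E$. Divide each side of $\mathcal B_i$ into $N^{10}$ equal intervals, and let $\mathcal B_{i+1}$ be the resulting subcube that contains $w$. Draw $w^{(i+1)}$ uniformly from $\mathcal B_{i+1}$, using fresh randomness. With independent $\pi$-samples $Y_0,\dots,Y_{\nu-1}$, put
\[
U_0=V,\qquad U_{i+1}=U'(U_i,Y_i,w^{(i+1)}).
\]
Condition on $\mathcal B_i$ and on all auxiliary choices made before round $i$. Then $U_i$ is fixed, and each of $w$ and $w^{(i+1)}$ is uniform on $\mathcal B_i$. By~\eqref{half}, $\Pb(U_\nu\ne\emptyset)\le N2^{-\nu}\le N^{-2}$.

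Condition also on $Y_i$. Membership of a node in $U'(U_i,Y_i,\cdot)$ is decided by the sign of a polynomial of degree at most $2MN$, namely a cofactor minus a determinant. Pass from $w$ to $w^{(i+1)}$ one coordinate at a time. The sign can change only if the small interval containing both values of that coordinate contains a root of a nonzero polynomial in one variable. The interval is uniform among $N^{10}$ choices and independent of the other coordinates. Summing over coordinates and nodes gives
\[
\Pb\big(U_{i+1}\ne U'(U_i,Y_i,w)\big)\le N\,|E|\cdot4MN\cdot N^{-10}\le CN^{-5}.
\]
Thus, with probability at least $1-CN^{-2}$, we have $U_\nu=\emptyset$ and $U_{i+1}=U'(U_i,Y_i,w)$ for all $i$.

Assume this event, and let $\J$ be the matrix of any family containing the probes for $U_0,\dots,U_{\nu-1}$. Let $z$ vanish on $Z=\bigcup_iY_i$. For $j\in U_i\setminus U_{i+1}$, the Cauchy--Schwarz inequality gives
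\[
|z_j|\le\big(z_{U_i}^T(G_{U_i}+\Pi_{Y_i})z_{U_i}\big)^{1/2}=\Lambda\|\J_{U_i}z_{U_i}\|\le\Lambda\big(\|\J z\|+\Gamma\|z_{V\setminus U_i}\|\big).
\]
Induction on $i$ yields $\|z\|\le(3\sqrt N\Lambda\Gamma)^\nu\|\J z\|\le\ee^{CM\ell^5}\|\J z\|$.

The set $Z$ contains each node independently with probability $1/R$. It therefore has the law of one part of a uniformly random partition into $R$ labelled parts. Apply the argument to each part of such a partition and collect all the probes. There are at most $R\nu(5N/T+4)\le C\ell^2N/T$ of them, and the failure probability is at most $CRN^{-2}\le C/N$. \qed

\subsection{Unknown strengths: proof of Theorem~\ref{linear}}
Let $\vol(U)$ be the volume spanned by the columns $m(\mathbf e_j)$, $j\in U$. If $|U|\le2s$, Lemma~\ref{tree}, applied to a shortest-path tree, shows that these columns have a maximal minor that is a nonzero integer polynomial. Its total degree is at most $2sM$.

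Its degree in any one weight is less than $M$. Indeed, up to sign it is the determinant of the system
\[
z_t-Hz_{t-1}=0\quad(1\le t<M),\qquad (z_t)_v=0\quad\text{for the rows $t$ of the minor},
\]
with $z_0$ supported on $U$. The matrix of this system is affine in $w_e$, and the coefficient of $w_e$ has rank less than $M$.

By Lemma~\ref{poly}(b), we have $\vol(U)\ge N^{-12sM}$ for all such $U$, except with probability $(N+1)^{2s}4^sN^{-6s}\le1/N$. Fix weights with this property. We always have $\vol(U)\le N^{CsM}$.

Let $|S'|\le s$ and $k=|S\setminus S'|\ge\delta s$. Project $m(x)$ orthogonally to the columns indexed by $S'$. The result is the image of $x_{S\setminus S'}$ under a linear injection that multiplies $k$-dimensional volume by $\vol(S\cup S')/\vol(S')\ge N^{-CsM}$. If a vector supported on $S'$ fits the data, then by~\eqref{moments} this projection has norm at most $\tau=N^{CM}\varepsilon$. That event has probability at most $(2\tau/0.9)^kN^{CsM}$ over the strengths. For $b\ge C\delta^{-1}M\ell$ with $C$ large, the sum over the at most $(N+1)^s$ sets $S'$ is at most $1/N$. \qed

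\subsection{Information in a record: proof of Theorem~\ref{converse}}
Let $O$ map the initial state to all noiseless readings, and let $Y$ be the noisy record. Matrices of this kind are known to have low numerical rank~\cite{beckermann}. We give a short argument.

The matrix $A=I-\beta H$ is symmetric and stochastic, so its eigenvalues lie in $[-1,1]$. If $|\lambda|=\ee^{-a}$ and $t_1/2\le t<t_1$, then
\[
|\lambda|^t=\ee^{-at_1}\sum_{i\ge0}\frac{(a(t_1-t))^i}{i!},
\]
and the terms with $i\ge n$ sum to at most $2^{-n}$. Consider the sequences that are arbitrary at $t=0$ and have the form $P_1(t)+(-1)^tP_2(t)$ on each dyadic interval, with polynomials of degree less than $n$. They form a space of dimension at most $Cn\ln M$. It approximates every sequence $(\lambda^t)_{t<M}$ with $|\lambda|\le1$ to within $2^{-n}$ in each entry.

In an orthonormal eigenbasis, $(A^t)_{vj}=\sum_i\lambda_i^t\phi_i(v)\phi_i(j)$ with $\sum_i|\phi_i(v)\phi_i(j)|\le1$. Taking $n=\lceil Cb'\rceil$, we obtain a matrix $\Psi$ with
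\[
r:=\operatorname{rank}\Psi\le CN_{\rm m}b'\ln M,\qquad\|O-\Psi\|_F\le\ee^{-b}/\sqrt N .
\]

For unit strengths, the covariance of $x$ is at most $I$, and $\|O\|^2\le M$. The Gaussian maximum-entropy bound gives the mutual information estimate
\[
\mathsf I(S;Y)\le\tfrac12\ln\det(I+\ee^{2b}OO^T)\le\tfrac r2\ln(1+M\ee^{2b})+\tfrac12\le CN_{\rm m}b'^2\ln M .
\]

For uniform strengths, choose by a fixed rule a set $B\subseteq S$ whose columns of $\Psi$ form a basis of maximal volume for the span of the columns $S$. Then $|B|\le r$, so $B$ has entropy at most $r\ln(N+1)$. By Cramer's rule, each column indexed by $S$ has coefficients of modulus at most $1$ in this basis. Thus $\Psi x=\Psi_Bz$ with $z\in[-N,N]^{|B|}$.

Given $B$, the differential entropy of $z$ is at most $|B|\ln(2N)$. Given $S$, the vector $z$ is $x_B$ plus an independent vector, so its differential entropy is at least $|B|\ln0.9$. Hence $\mathsf I(S;\Psi x)\le\mathsf I(S;B,z)\le Cr\ln N$. Moreover $\mathsf I(S;Y\mid\Psi x)\le\frac12\ee^{2b}\,\E\|(O-\Psi)x\|^2\le\frac12$. In both cases, therefore, $\mathsf I(S;Y)\le\mathcal I$.

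Finally let $\chi_j$ indicate that $j\in S$, and put $\Delta_j=\Pb(j\in\hat S\mid j\in S)-\Pb(j\in\hat S)$. Independence of the $\chi_j$ and Pinsker's inequality give
\[
\mathcal I\ge\sum_j\mathsf I(\chi_j;Y)\ge p\sum_j\mathrm{KL}\big(\Pb_{Y\mid\chi_j=1}\,\|\,\Pb_Y\big)\ge2p\sum_j\Delta_j^2 .
\]
The left side of~\eqref{adv} equals $N^{-1}\sum_j\Delta_j$, which is at most $\sqrt{\mathcal I/(2pN)}$. \qed

\end{document}
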